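# Every Compact Polyhedron Is Homeomorphic to the Solution Set of a Twice Differentiable Function with Metrically Subregular Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu, Trang and Tuan characterized quadratic growth and strong metric subregularity of the subdifferential at an isolated minimizer, for a class that contains all twice differentiable functions. For $C^2$ functions, the corresponding theorem at non-isolated minimizers forces the solution set to be a manifold. We show that twice differentiability alone permits every polyhedral topology. Each nonempty compact polyhedron is homeomorphic to the solution set $S$ of an everywhere twice differentiable function $f$ on some $\mathbb R^n$ such that $d(x,S)\le\|\nabla f(x)\|$ near $S$. This bound can be achieved on all of $\mathbb R^n$ if and only if the polyhedron is contractible. The functions constructed are $C^\infty$ outside a closed nowhere dense subset of $S$. At the points of that subset the Hessian vanishes, prox-regularity fails, and no Łojasiewicz inequality with exponent less than one holds.

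## 1 Introduction

Metric subregularity of the subdifferential bounds the distance to the stationary points of a function by the size of its subgradients. At isolated minimizers, its strong form is equivalent to quadratic growth for convex functions [1] and for subdifferentially continuous semi-algebraic functions [7]. It implies quadratic growth for all lower semicontinuous functions [8].

Chieu, Hien, Nghia and Tuan [3] showed that both properties are equivalent to positive definiteness of the subgradient graphical derivative when the function is subdifferentially continuous, prox-regular and twice epi-differentiable. Chieu, Trang and Tuan [4, Theorem 4.1] proved that one may add to such a function any function that is twice differentiable in the extended sense. Thus, at an isolated minimizer, a twice differentiable function behaves like a $C^2$ function even if it is not prox-regular.

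For non-isolated minimizers, growth does not imply subregularity for semi-algebraic functions [12]. The $C^2$ theory does extend. Rebjock and Boumal [13] proved that quadratic growth, the gradient error bound and the Polyak–Łojasiewicz inequality are then equivalent to the Morse–Bott property: the minimizers form a $C^1$ manifold, and the Hessian is positive definite in the normal directions. For smooth functions satisfying a global Polyak–Łojasiewicz inequality, a compact solution set is a single point; see [2].

The closest examples of singular solution sets known to us are not twice differentiable. They are the $C^1$ function of [13, Remark 2.19], whose minimizers form a cross, and the squared distance functions studied by Garrigos [9]. One may therefore ask whether the theorem of [4] extends to non-isolated minimizers in the way its $C^2$ counterpart does.

We show that it does not, even for functions that are twice differentiable everywhere in the classical sense. Under the gradient error bound, the solution set can be homeomorphic to any compact polyhedron, provided that the ambient dimension is large enough. Under a global error bound, exactly the contractible polyhedra occur. The error bound also yields no Łojasiewicz exponent less than one. In the other direction, the manifold property and the exponent $1/2$ always hold on a dense open subset of the solution set.

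Section 2 fixes the notation and recalls some tools. Section 3 gives an explicit planar example and then carries out the geometric construction. Section 4 contains the main theorem and its consequences. Section 5 lists the questions that remain.

## 2 Preliminaries

We write $d_C(x)$ for the distance from $x$ to $C$, and $\mathbb B_r(x)$ for a closed ball. *Smooth* means $C^\infty$. A *compact polyhedron* is the union of the simplices of a nonempty finite simplicial complex. Every objective function $f$ has minimum value $0$, and $S=f^{-1}(0)$ is its solution set.

**Definition 2.1** ([14]). A function $f:\mathbb R^n\to\mathbb R$ is *twice differentiable* if $f$ and $\nabla f$ are differentiable everywhere. A $C^1$ function is *prox-regular* at $p$ if, for some $r>0$,
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\tfrac r2\|x'-x\|^2\quad\text{for all $x,x'$ near $p$.}$$

A twice differentiable function belongs to the class of [4] at every minimizer, and its subgradient graphical derivative is its Hessian.

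**Definition 2.2.** A $C^1$ function $f$ satisfies the *error bound* at $p\in S$ if, for some $\kappa>0$,
$$d_S(x)\le\kappa\|\nabla f(x)\|\quad\text{for all $x$ near $p$.}\tag{2.1}$$
It has *quadratic growth* at $p$ if $f\ge c\,d_S^2$ near $p$ for some $c>0$. It satisfies the *Łojasiewicz inequality with exponent* $\theta\in(0,1)$ at $p$ if $\|\nabla f\|\ge cf^\theta$ near $p$ for some $c>0$.

Condition (2.1) says that $\nabla f$ is metrically subregular at $p$ for $0$ and that all stationary points near $p$ are minimizers. If $p$ is isolated in $S$, it is strong metric subregularity. For $x\notin S$, Ekeland's principle gives $x'$ with $\|x'-x\|\le d_S(x)/2$ and $\|\nabla f(x')\|\le 2f(x)/d_S(x)$. Hence (2.1) implies
$$f\ge d_S^2/(4\kappa)\tag{2.2}$$
near $p$, and everywhere if (2.1) holds everywhere.

**Lemma 2.1** ([13, Section 2]). *Let $f$ be $C^2$ and $p\in S$. The error bound, quadratic growth and the Łojasiewicz inequality with exponent $1/2$ are equivalent at $p$. They hold if and only if $S$ is a $C^1$ submanifold near $p$ whose tangent space at $p$ is $\ker\nabla^2f(p)$.*

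For a locally Lipschitz function $G$, let $\bar\partial G$ be its Clarke subdifferential, and put
$$m_G(x):=\min\{\|\xi\|\mid\xi\in\bar\partial G(x)\}.$$
We use the standard rules for sums, compositions and finite minima [5]. For $C$ closed and $x\notin C$, the set $\bar\partial d_C(x)$ is the convex hull of the vectors $(x-p)/d_C(x)$, where $p$ ranges over the points of $C$ nearest to $x$.

The next lemma is a standard smoothing argument; compare [6].

**Lemma 2.2.** *Let $G$ be locally Lipschitz on an open set $U$ and smooth near a relatively closed set $C\subset U$. Let $a,b$ and $\varepsilon>0$ be continuous functions on $U$ with $a(x)<\|\xi\|<b(x)$ for all $\xi\in\bar\partial G(x)$. Then there is a smooth $\widetilde G$ on $U$ such that $|\widetilde G-G|<\varepsilon$, $a<\|\nabla\widetilde G\|<b$, and $\widetilde G=G$ near $C$.*

**Proof.** Take a locally finite smooth partition of unity $(\psi_j)$ with compact supports, so fine that $G$ is smooth near each support that meets $C$. For these indices put $G_j=G$. For the others, let $G_j$ be a mollification of $G$. The function $\widetilde G=\sum\psi_jG_j$ satisfies
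$$\nabla\widetilde G=\sum\psi_j\nabla G_j+\sum(G_j-G)\nabla\psi_j.$$
The first sum is an average of gradients of $G$ at nearby points. Since $\bar\partial G$ is upper semicontinuous and convex-valued, such averages satisfy the strict bounds with a locally uniform margin when the mollification radii are small. The second sum tends to zero with these radii. By local finiteness, all the radii can be chosen small enough. $\Box$

**Lemma 2.3** ($h$-cobordism theorem, [11, Theorem 9.1]). *Let $C$ be a compact smooth manifold of dimension at least $6$ with boundary $B_0\sqcup B_1$. If $C,B_0,B_1$ are simply connected and $H_*(C,B_0)=0$, then $C$ is diffeomorphic to $B_0\times[0,1]$.*

## 3 Error bounds near a polyhedron

We begin with an example that displays the mechanism. Between two nearby sheets of $S$ the function has a ridge. If the gap widens fast enough relative to its width, the slope along the ridge can dominate the distance to $S$ while the slope across it stays small.

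**Example 3.1** (A global error bound with a branching solution set). Put $b(x)=e^{-1/x}$ for $x>0$, and define
$$f(x,y)=\frac{(y^2-b^2)^2\,(y^2+b^2+x^2b)}{(y^2+b^2)^2}\quad(x>0),\qquad f(x,y)=y^2\quad(x\le0).$$
The set $S$ is a fork. It consists of the half-line $\{x\le 0,\ y=0\}$ and the two curves $y=\pm b(x)$.

*Claim 1: $f$ is twice differentiable.* For $x>0$ and $t=y/b$ we have $f=b^2\alpha(t)+x^2b\,\beta(t)$, where
$$\alpha(t)=t^2-3+\frac4{1+t^2},\qquad\beta(t)=\Big(\frac{t^2-1}{t^2+1}\Big)^2.$$
The functions $\alpha-t^2$ and $\beta$ are bounded, as are their derivatives and $t$ times their derivatives. Since $b'=b/x^2$, we get $f=y^2+O(x^3)$ and $\nabla f=(0,2y)+O(x^2)$ as $x\downarrow0$, uniformly in $y$. This proves the claim on the $y$-axis, and $f$ is smooth elsewhere.

*Claim 2: $d_S\le3\|\nabla f\|$ on $\mathbb R^2$.* This is clear for $x\le0$, so let $x>0$. The derivatives $\alpha'$ and $\beta'$ have the same sign, and $|\alpha'(t)|\ge\big||t|-1\big|$ for $|t|\ge1/2$. For such $t$, therefore, $|\partial_yf|\ge\big||y|-b\big|\ge d_S$. For $|t|\le1/2$, the derivative of $f$ along $(1,tb')$ is
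$$2bb'\alpha+(2x+1)b\beta\ge 9b/25.$$
Since $b'\le4e^{-2}$, this gives $\|\nabla f\|\ge b/3\ge d_S/3$.

*Claim 3: the gradient method need not converge linearly.* Start at $(x_0,0)$ with $x_0>0$ small, and use step sizes in $(0,1]$. For small $x>0$ we have $0<\partial_xf(x,0)\le2b(x)$. Hence the iterates $(x_k,0)$ stay on the positive $x$-axis, and $e^{1/(2x_k)}$ increases by at most $1$ per step. It follows that $f(x_k,0)\ge b(x_k)^2\ge c(k+1)^{-4}$ for some $c>0$.

For the rest of this section we make the following assumption.

> **(H)** $K\subset\mathbb R^n$ is a compact polyhedron whose maximal simplices have dimensions between $1$ and $n-2$. The set $A\subset K$ is closed, is nowhere dense in $K$, and contains every non-maximal simplex.

Put $M=K\setminus A$. Near each point of $M$, the set $K$ coincides with an affine subspace. We will attach to $M$ a family of arcs that becomes very dense near $A$, and then push $M$ along these arcs. The second operation is the finger move of geometric topology. The work lies in keeping a lower bound on the slope.

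We write $Vg$ for the derivative of $g$ along a vector field $V$.

**Lemma 3.1.** *There are $s_0\in(0,1]$, a compact neighborhood $N$ of $K$, a $2$-Lipschitz function $\varrho:N\to[0,s_0]$ and a smooth vector field $V$ on $N\setminus K$ with the following properties.*

*(i) $\varrho$ is smooth off $K$, $\ d_K/2\le\varrho\le2d_K$, $\ \partial N=\{\varrho=s_0\}$ and $V\varrho=1$. Near $M$ one has $\varrho=d_K$ and $V=\nabla d_K$.*

*(ii) The backward trajectory of $V$ from $x$ converges to a point $e(x)\in K$. Its diameter tends to zero uniformly as $\varrho(x)\to0$. Extended by the identity on $K$, the map $e$ is continuous on $N$.*

*(iii) The set $e^{-1}(M)$ is dense in $N$.*

**Proof.** There is $r_0\in(0,1]$ such that, whenever $0<d:=d_K(x)<r_0$, the simplices at distance $d$ from $x$ have a common point. By Hoffman's bound [10], they have a common point $a$ with $\|x-a\|\le C_0d$, where $C_0$ depends only on $K$. If $p$ is the projection of $x$ onto one of these simplices, then $\langle x-p,x-a\rangle\ge d^2$. Hence $m_{d_K}(x)\ge1/C_0$.

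Lemma 2.2 gives a smooth $\varrho$ on $\{0<d_K<r_0\}$, equal to $d_K$ near $M$, with
$$d_K/2\le\varrho\le2d_K,\qquad 1/(2C_0)<\|\nabla\varrho\|<2.$$
Set $\varrho=0$ on $K$, $s_0=r_0/8$, $N=\{\varrho\le s_0\}$ and $P=\partial N$. The flow of $V_0=\nabla\varrho/\|\nabla\varrho\|^2$ defines a diffeomorphism $\Psi:P\times(0,s_0]\to N\setminus K$ with $\varrho(\Psi(p,s))=s$. Since $\|V_0\|\le2C_0$, there is a continuous map $e_0:P\to K$ with
$$\|\Psi(p,s)-e_0(p)\|\le2C_0s.\tag{3.1}$$

We now alter the flow to obtain (iii). Suppose that $a=e_0(p)\in A$ and $\varepsilon>0$. For a small open ball $B$ around $a$, the set $B\setminus K$ is connected because $\dim K\le n-2$. It contains $\Psi(p,s)$ for small $s$. It also contains points whose trajectories end in $M$, because $M$ is dense in $K$. Join two such points in $B\setminus K$ and project the path to $P$. By (3.1), this gives a path from $p$ to $e_0^{-1}(M)$ inside the open set $\{\|e_0-a\|<\varepsilon\}$. So an isotopy of $P$ with compact support in this set moves $p$ into $e_0^{-1}(M)$.

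Let $(p_j)_{j\ge1}$ be dense in $P$. At step $j$, do nothing if the current image of $p_j$ lies in $e_0^{-1}(M)$. Otherwise move it there as above, with $\varepsilon=\varepsilon_j\le2^{-j}$ so small that the current images of $p_1,\dots,p_{j-1}$ stay fixed. Run this isotopy while $s$ decreases from $2^{1-j}s_0$ to $2^{-j}s_0$, keeping it stationary near both ends. We obtain a smooth family $(g_s)_{0<s\le s_0}$ of diffeomorphisms of $P$. Let $V$ be the field whose trajectories are $s\mapsto\Psi(g_s(p),s)$.

Step $j$ changes $e_0(g_s(p))$ by at most $2^{1-j}$. Together with (3.1), this proves (ii). The trajectories through the points $p_j$ end in $M$, which proves (iii). Finally, $V$ differs from $V_0$ only on a sequence of compact subsets of $N\setminus K$ that accumulate only at $A$. Thus $V=\nabla d_K$ near $M$. $\Box$

The closure of the backward trajectory from $z\in N\setminus K$ is called the *hair* with *tip* $z$ and *root* $e(z)$. A hair rooted in $M$ is a smooth arc that begins with a straight segment normal to $M$.

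The map $e$ is smooth on the relatively open set $e^{-1}(M)$, since locally it is a flow map followed by an orthogonal projection. For $q\in M$, the closed set $e^{-1}(q)$ is nowhere dense, because $M$ has positive dimension at $q$.

**Lemma 3.2.** *There is $L:N\setminus A\to[4,\infty)$ such that $1/L$ is $1$-Lipschitz and the following hold whenever $0<\varrho(x)\le s_0/2$.*

*(i) $\|V\|\le L(x)$ on the ball with center $x$ and radius $\varrho(x)/L(x)$.*

*(ii) Let $D$ be the distance to a hair, and let $0<D(x)\le\varrho(x)/L(x)$. Then $x$ has a unique nearest point on the hair, and $VD\ge-LD$ at $x$. If this point is not the tip, then also $VD\le(1/\varrho+L)D$ at $x$.*

**Proof.** It suffices to find a constant that works near each point of $\{\varrho\le s_0/2\}\setminus A$. Indeed, this yields a locally bounded admissible function $L_0\ge4$, and we can take $1/L(x)=\inf_y\{1/L_0(y)+\|x-y\|\}$.

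Near a point outside $K$, use a flow box. Each hair meets it in at most one arc, and these arcs have uniformly bounded curvature. So a point $x$ sufficiently close to a hair has a unique nearest point $x'$ on it. The number $\langle x-x',V(x')\rangle$ is nonnegative, and it is zero unless $x'$ is the tip. The estimates follow because $V$ is locally Lipschitz.

Near a point of $M$, use orthogonal coordinates $(q,y)$ in which $M=\{y=0\}$ and $V=(0,y/\|y\|)$. The relevant part of the hair is a segment $\{(q_0,\tau a)\}$ with $\|a\|=1$. If $(q_0,\tau a)$ is the nearest point, then
$$VD=\frac{\|y-\tau a\|^2+\tau\langle y-\tau a,a\rangle}{D\,\|y\|}.\tag{3.2}$$
The last term of the numerator is nonnegative, and it is zero unless the nearest point is the tip. This gives both estimates. $\Box$

Formula (3.2) also shows that $VD\ge0$ at all points near a root in $M$ that lie off $K$ and off the hair.

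Fix a continuous function $\Lambda:\mathbb R^n\setminus A\to[1,\infty)$, and put $\Gamma=100L^2\Lambda$.

**Lemma 3.3.** *There is a continuous function $W>0$ on $N\setminus A$, smooth off $K$, such that $w:=\varrho W$ satisfies, on $N\setminus K$,*
$$Vw\ge W+\Gamma w=(1/\varrho+\Gamma)w,\qquad w\le\frac{\varrho}{100L^2},\qquad\|\nabla w\|\le\frac1{100L}.\tag{3.3}$$

**Proof.** Consider nonnegative functions $\chi$ of two kinds:

- smooth nondecreasing functions of $\varrho$ that vanish for small $\varrho$;
- functions $\psi\circ e$, where $\psi$ is smooth with compact support in $M$ and is zero on $A$.

Each has compact support in $N\setminus A$, has bounded gradient, and satisfies $V\chi\ge0$. Choose a sequence $(\chi_j)$ of such functions whose positivity sets cover $N\setminus A$. Let $\lambda_j$ be the maximum of $\Gamma$ on the support of $\chi_j$, and put $W=\sum_jc_j\chi_j\exp(\lambda_j\varrho)$.

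Each term $E$ satisfies $VE\ge\Gamma E$. Also, $L$ is bounded on each support. If the numbers $c_j>0$ are small enough, the series converges uniformly on $N$ and smoothly on compact subsets of $N\setminus K$, and (3.3) holds. $\Box$

Set $w=0$ on $K$. Define positive continuous functions on $N\setminus A$ by
$$\mu=\frac{W+\Gamma w}{4L},\qquad\delta=\frac\mu\Lambda.$$
Then $\delta\ge25Lw$. Moreover, $\mu\le1/4$ on $\{\varrho\le s_0/2\}\setminus A$, because $Vw\le L\|\nabla w\|\le1$ there off $K$.

**Proposition 3.1.** *There is an at most countable family of hairs $h_i$, rooted in $M$, with the following properties. Here $D_i=d_{h_i}$ and $T_i=\{x\in N\mid D_i(x)\le w(x)\}$.*

*(i) The $T_i$ are pairwise disjoint compact subsets of $\{\varrho<s_0/2\}\setminus A$. If there are infinitely many, their diameters and their distances to $A$ tend to zero.*

*(ii) The compact set $Y=K\cup\bigcup_ih_i$ satisfies $d_Y\le3\delta$ on $\{0<\varrho\le s_0/4\}$.*

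**Proof.** Choose $Z\subset\{0<\varrho\le s_0/4\}$ with finitely many points above each positive level of $\varrho$, such that every $x$ in this region has a point $z\in Z$ with
$$\|x-z\|\le\delta(x),\qquad\delta(z)\le2\delta(x).$$
The set $e^{-1}(M)$ is open and dense, and the fibers of $e$ over $M$ are nowhere dense. So we may arrange that the roots $e(z)$, $z\in Z$, are distinct points of $M$.

List $Z$ in order of nonincreasing $\varrho$. Accept the hair with tip $z$ if the distance from $z$ to the union of $K$ and the previously accepted hairs exceeds $\delta(z)$. Then $d_Y\le\delta$ on $Z$, which gives the estimate in (ii).

Let $z_i$ be the accepted tips, in order, and put $t_i=\varrho(z_i)$. On $T_i$ we have $\varrho\le t_i+2w$, so $\varrho<2t_i$. Also, $T_i\cap K$ consists of the root of $h_i$. If there are infinitely many hairs, then $\delta(z_i)<d_K(z_i)\to0$, and hence $d_A(z_i)\to0$. The diameters of the $T_i$ tend to zero by Lemma 3.1(ii). In particular, $Y$ is compact.

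It remains to prove disjointness. Suppose that $T_i\cap T_j\ne\emptyset$ with $i<j$, and let $x$ maximize $\varrho$ on this intersection. Since the roots are distinct, $x\notin K$.

At least one of the two nearest points of $x$ on $h_i$ and $h_j$ is a tip. Otherwise Lemma 3.2(ii) and (3.3) would show that both $D_i/w$ and $D_j/w$ are nonincreasing along the forward trajectory from $x$ for a short time. This would contradict the choice of $x$.

Evaluate $L$ and $w$ at $x$. Since $t_i\ge t_j$, we obtain $\varrho(x)\ge t_j-2w$. The nearest point of $x$ on $h_j$ thus lies at a level at least $t_j-4w$. Following $h_j$ from there to its tip and using Lemma 3.2(i), we get
$$\|x-z_j\|\le5Lw\le\frac{\varrho(x)}{20L},\qquad D_i(z_j)\le6Lw.$$
The Lipschitz property of $1/L$ and (3.3) now give $L(x)\le2L(z_j)$ and $w(x)\le2w(z_j)$. Therefore $D_i(z_j)\le24L(z_j)w(z_j)<\delta(z_j)$, and $h_j$ would not have been accepted. $\Box$

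The next result replaces each hair by a thin finger of $M$. This restores the topology of $K$.

**Proposition 3.2.** *Put $O=\{\varrho<s_0/2\}$. There is a homeomorphism $\Phi$ of $\mathbb R^n$ that fixes $A$ pointwise and is a diffeomorphism of $\mathbb R^n\setminus A$, with $S:=\Phi(K)\subset O$. There is also a continuous $G:O\to[0,\infty)$ with zero set $S$, locally $3$-Lipschitz off $A$, such that:*

*(i) $m_G\ge\Lambda d_S/12$ on $\{\varrho\le s_0/4\}\setminus S$;*

*(ii) each point of $S\setminus A$ has a neighborhood and a constant $c>0$ such that $\langle\xi,\nabla d_S(x)\rangle\ge c$ for all $x\notin S$ in that neighborhood and all $\xi\in\bar\partial G(x)$.*

**Proof.** Choose disjoint open neighborhoods $O_i$ of the sets $T_i$, with compact closures in $O\setminus A$. If there are infinitely many, let their diameters tend to zero. This family is locally finite off $A$. Outside $\bigcup O_i$, put $G=w$ and $\Phi=\mathrm{id}$.

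We work in one $O_i$ and drop the index from $h$, $D$ and $T$. Choose $\varepsilon>0$ small compared with $\inf_{O_i}\mu$, and put
$$\lambda=2\varepsilon^{-1}\sup_{O_i}\Lambda.$$
Then choose $\eta>0$ sufficiently small, with $\lambda\eta\le1/10$ and $\{D\le4\eta\}\subset O_i$. Put $\sigma=\eta/100$.

*Step 1: a function that vanishes around the hair.* Define
$$F=\min\{w,\ D,\ 2(D-\eta)_+\}.$$
This function is locally $2$-Lipschitz. It equals $w$ outside $T\cup\{D\le2\eta\}$, and its zero set in $O_i$ is $(K\cap O_i)\cup\{D\le\eta\}$. We claim that
$$m_F\ge\mu\quad\text{wherever }F>0.\tag{3.4}$$
Where $F=w$ locally, this follows from $\|\nabla w\|\ge Vw/L$. The same bound holds outside $\bigcup O_i$.

At the remaining points, $D\le w$ or $D\le2\eta$. For small $\eta$, Lemma 3.2 and (3.2) show that the nearest point on $h$ is unique and that
$$VD\ge-LD\ge-(W+\Gamma w)/2.$$
Every $\xi\in\bar\partial F$ has the form $\theta\nabla D+\theta'\nabla w$ with $\theta,\theta'\ge0$ and $\theta+\theta'\ge1$. If $\theta\ge\theta'$, then $\|\xi\|\ge\theta/2\ge1/4\ge\mu$. If $\theta<\theta'$, then
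$$L\|\xi\|\ge\langle\xi,V\rangle\ge\theta'(W+\Gamma w)/2\ge L\mu.$$
This proves (3.4).

*Step 2: the finger.* Let $\ell$ be the length of $h$, and let $k$ be the dimension of $M$ at its root. Extend $h$ slightly at both ends, by a straight segment at the root. Arclength $\tau$ and an orthonormal normal frame give coordinates
$$(q,\tau,y)\in\mathbb R^k\times\mathbb R\times\mathbb R^{n-k-1}$$
near $h$, in which $h$ is $I=\{0\}\times[0,\ell]\times\{0\}$. Choose the frame so that the chart is an isometry near the root and $K$ is $\{\tau=0,\ y=0\}$.

The derivative of the chart is orthogonal along $I$. Hence $D/d_I\to1$ and $\nabla D-\nabla d_I\to0$ as one approaches $I$, with gradients taken in the chart. For small $\eta$, the chart changes lengths and slopes by a factor of at most $2$ on $\{d_I\le3\eta\}$, and this set contains $\{D\le2\eta\}$. We compute in the chart.

Put $R(\tau)=\sigma\exp(-\lambda\tau)$ and $\nu=R(\ell+3\eta)/10$. For $-3\eta\le\tau\le\ell+3\eta$ we have $10\nu\le R\le2\sigma$ and $\lambda R\le1$.

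Let $\max_\nu(a,b)=\frac12(a+b+\vartheta(a-b))$, where $\vartheta$ is smooth, even and convex, and $\vartheta(t)=|t|$ for $|t|\ge\nu$. Let $\min_\nu(a,b)=-\max_\nu(-a,-b)$. These functions differ from the maximum and minimum by at most $\nu$. Their partial derivatives are nonnegative and sum to $1$. Define
$$u(q,\tau)=\min\nolimits_\nu\big(\tau,\ \max\nolimits_\nu(\|q\|-R(\tau),\ \tau-\ell)\big).$$
Every element of $\bar\partial u$ has the form
$$(1-\theta)(0,1)+\theta(a,\lambda R),\qquad0\le\theta\le1,\quad a\in\bar\partial\|\cdot\|(q).\tag{3.5}$$

Thus $u$ is strictly increasing in $\tau$. It is negative for $\tau<0$ and positive for $\tau>\ell+\nu$. So its zero set is a graph $\tau=\phi(q)$ with $0\le\phi\le\ell+\nu$. We have $\phi(q)=0$ for $\|q\|\ge3\sigma$, and $\phi(0)\ge\ell-\nu$. Near $(0,\phi(0))$ the term $\|q\|-R$ does not contribute to $u$. Hence $u$ is smooth near its zero set, and $\phi$ is smooth.

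In the chart, replace $K$ by
$$\Sigma=\{(q,\phi(q),0)\}.$$
Every point of $I$, and every point of the disc $\{\|q\|\le3\sigma\}\subset K$, lies within $4\sigma$ of $\Sigma$.

To obtain $\Phi$, take a smooth function $\gamma(\tau,y)$ that equals $1$ on $[0,\ell+\nu]\times\{0\}$ and is supported within distance $\sigma$ of this segment. Move $(q,\tau,y)$ along $\gamma\,\partial_\tau$ for time $\phi(q)$. This is a diffeomorphism with compact support in $O_i$, and it carries the part of $K$ in the chart to $\Sigma$. The sets $O_i$ are disjoint, locally finite off $A$, and shrink in diameter. So these maps combine into a homeomorphism $\Phi$ with the stated properties.

*Step 3: the slope near the finger.* The function $U=|u|+\|y\|$ is $2$-Lipschitz and has zero set $\Sigma$. We claim that, on $\{D\le\eta\}\setminus\Sigma$,
$$m_U\ge\min\{1/2,\ \lambda d_\Sigma/3\}.\tag{3.6}$$
If $y\ne0$, then $m_U\ge1$. So let $y=0$ and $u\ne0$. By (3.5), $m_U\ge1/2$ unless $q=0$ and the term $\|q\|-R$ contributes to $u$.

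In that remaining case, $m_U\ge\lambda R$ and $|u+R|\le2\nu$, so $-2R\le u<0$. Increasing both $\|q\|$ and $\tau$ by $t$ increases $u$ by at least $t$. Hence $d_\Sigma\le3R$, which proves (3.6).

We also claim that
$$\langle\xi,\nabla d_I\rangle\ge0\quad\text{on }\{D=\eta\},\text{ for all }\xi\in\bar\partial U.\tag{3.7}$$
Write $d_I\nabla d_I=(q,\tau-\tau^*,y)$, where $\tau^*$ is the point of $[0,\ell]$ nearest to $\tau$. The term $\|y\|$ of $U$ contributes $\|y\|$ to the inner product with this vector.

If $\|(q,\tau-\tau^*)\|\le10\sigma$, then $\|y\|\ge40\sigma$, and this outweighs the contribution of $|u|$. Otherwise there are two cases. For $\tau>0$ we have $u>0$, and (3.5) shows that the contribution of $|u|$ is nonnegative. For $\tau\le0$ we have $u=\tau$ locally, and the contribution is $|\tau|$. This proves (3.7).

*Step 4: the function $G$.* Let $\chi$ equal $1$ on $[0,3/2]$, equal $0$ on $[2,\infty)$, and be affine in between. On $O_i$ put
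$$G=F+\varepsilon\chi(D/\eta)\,U.$$
Its zero set is $S\cap O_i$. Since $U\le8\eta$ on $\{D\le2\eta\}$, the Lipschitz constant of the second term is at most an absolute multiple of $\varepsilon$. Our initial choice of $\varepsilon$ makes it at most $\frac12\inf_{O_i}\mu$. Thus $G$ is locally $3$-Lipschitz off $A$. It is continuous at $A$, because $w$ vanishes there and the numbers $\eta$ tend to zero as the $O_i$ approach $A$.

We prove (i). Suppose first that $x\notin S$ lies outside all the sets $\{D\le\eta\}$. Then (3.4) gives $m_G(x)\ge\mu(x)/2$. Let $x'$ be a point of $Y$ nearest to $x$. If $x'\notin S$, then $x'$ lies on a hair or in the disc at its root. For that hair, $\|x-x'\|\ge97\sigma$ and $d_S(x')\le8\sigma$. In either case,
$$d_S(x)\le2d_Y(x)\le6\delta(x)\le12\,m_G(x)/\Lambda(x).$$

On $\{D<\eta\}$ we have $G=\varepsilon U$. On $\{D=\eta\}\setminus S$, the elements of $\bar\partial G$ have the form $\xi+t\nabla D$ with $\xi\in\varepsilon\bar\partial U$ and $t\ge0$. Taking $\eta$ so small that $\|\nabla D-\nabla d_I\|\le1/2$ there, we deduce from (3.7) that
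$$\|\xi+t\nabla D\|\ge(\|\xi\|^2+t^2)^{1/2}-t/2\ge\|\xi\|/2.$$
Now return to the original coordinates. Since $d_S\le2\eta$ on $\{D\le\eta\}$, estimate (3.6) gives
$$m_G\ge\frac\varepsilon4\min\Big\{\frac12,\frac{\lambda d_S}6\Big\}=\frac{\varepsilon\lambda d_S}{24}\ge\frac{\Lambda d_S}{12}$$
on $\{D\le\eta\}\setminus S$. This proves (i).

To prove (ii), let $p\in S\setminus A$. There are three cases.

- If $D(p)<\eta$ for some hair, then $G=\varepsilon(|u|+\|y\|)$ near $p$, and $(u,y)$ is a submersion that defines $S$. Let $x'$ be the projection of $x$ onto $S$. Then $\langle\xi,x-x'\rangle=G(x)+o(d_S(x))$, and $G$ is at least a positive multiple of $d_S$.
- If $D(p)=\eta$ for some hair, then near $p$ we have $S=M$, $\nabla d_S=V$ and $G=F+\varepsilon(|\tau|+\|y\|)$. By (3.2) and (3.3), every element of $\bar\partial F$ has nonnegative inner product with $V$. The second term contributes at least $\varepsilon$.
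- Otherwise $S=M$, $\nabla d_S=V$ and $F=w$ near $p$. Here $Vw\ge4\mu$, while $G-F$ has slope at most $\mu/2$.

Each case gives (ii). $\Box$

## 4 Metric subregularity of the gradient and the solution set

We can now prove the main result.

**Theorem 4.1.** *Let $K$ and $A$ satisfy (H). There are a homeomorphism $\Phi$ of $\mathbb R^n$ that fixes $A$ pointwise and a twice differentiable function $f:\mathbb R^n\to[0,\infty)$ such that:*

*(i) the solution set of $f$ is $S=\Phi(K)$;*

*(ii) $d_S(x)\le\|\nabla f(x)\|$ for all $x$ in a neighborhood of $S$;*

*(iii) $f$ is smooth on $\mathbb R^n\setminus A$, and $\nabla^2f(p)=0$ for every $p\in A$.*

**Proof.** Take a smooth function $\omega:\mathbb R^n\to[0,1]$ with zero set $A$. Then $\omega=O(d_A^2)$ and $\|\nabla\omega\|=O(d_A)$ near $A$. Apply Proposition 3.2 with
$$\Lambda=13\,(1+5\|\nabla\omega\|)/\omega.$$

The set $S\setminus A$ is a smooth submanifold. By Proposition 3.2(ii), it has an open neighborhood $\mathcal U\subset O\setminus A$ on which $d_S^2$ is smooth and
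$$\langle\xi,\nabla d_S\rangle\ge\Lambda d_S\quad\text{off $S$, for all }\xi\in\bar\partial G.\tag{4.1}$$
Replace $O$ by a neighborhood $\{d_S<r\}$ contained in $\mathcal U\cup\{\varrho<s_0/4\}$. Then $m_G\ge\Lambda d_S/12$ on $O\setminus S$, and $G\le3d_S$ on $O$.

We first make the function smooth near $S\setminus A$. Choose a smooth function $\zeta>0$ on $O\setminus A$ with
$$\zeta\le1/\Lambda,\qquad\|\nabla\zeta\|\le1/3,\qquad\{x\in O\setminus A\mid d_S(x)\le3\zeta(x)\}\subset\mathcal U.$$
Put $G_1=\min\{G,d_S^2/\zeta\}$. Where the second term is active off $S$, we have $d_S\le3\zeta$. There its gradient
$$\frac{d_S}\zeta\Big(2\nabla d_S-\frac{d_S}\zeta\nabla\zeta\Big)$$
has norm at most $9$, and its inner product with $\nabla d_S$ is at least $\Lambda d_S$. Together with (4.1), this gives
$$\Lambda d_S/12\le\|\xi\|\le9\quad\text{on $O\setminus S$, for all }\xi\in\bar\partial G_1.$$
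By Proposition 3.2(ii), $G$ is at least a positive multiple of $d_S$ near each point of $S\setminus A$. So $G_1$ equals the smooth function $d_S^2/\zeta$ there.

Apply Lemma 2.2 on $O\setminus S$, leaving $G_1$ unchanged near $S\setminus A$. We obtain a smooth function $G_2\ge0$ on $O\setminus A$, with zero set $S\setminus A$, such that
$$G_2\le5d_S,\qquad\Lambda d_S/13\le\|\nabla G_2\|\le10.$$
Define $f=\omega G_2$ on $O\setminus A$ and $f=0$ on $A$. Off $A$ we have
$$\|\nabla f\|\ge\big(\omega\Lambda/13-5\|\nabla\omega\|\big)d_S=d_S.$$
Since $d_S\le d_A$, we also have
$$f=O(d_A^3),\qquad\|\nabla f\|\le10\omega+5d_A\|\nabla\omega\|=O(d_A^2).$$
Hence $f$ and $\nabla f$ are differentiable at each point of $A$, with zero derivatives.

Finally, replace $f$ by $\chi f+1-\chi$, where $\chi:\mathbb R^n\to[0,1]$ is smooth, has compact support in $O$, and equals $1$ near $S$. $\Box$

**Corollary 4.1.** *Let $X$ be a compact polyhedron.*

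*(i) For some $n$, there is a twice differentiable $f:\mathbb R^n\to[0,\infty)$ whose solution set $S$ is homeomorphic to $X$ and which satisfies $d_S\le\|\nabla f\|$ near $S$.*

*(ii) One can choose $n$ and $f$ so that this inequality holds on all of $\mathbb R^n$ if and only if $X$ is contractible.*

**Proof.** The case of a finite set $X$ in (i) is trivial. Otherwise remove the isolated points of $X$, and realize the rest as $K\subset\mathbb R^n$ with $n\ge\max\{6,\dim K+3\}$. Apply Theorem 4.1, with $A$ the union of the non-maximal simplices. The isolated points can then be inserted as nondegenerate minimizers in the region where $f=1$. This proves (i).

Suppose that the inequality holds globally. By (2.2), $f$ is coercive. It has no stationary points outside $S$, so $\mathbb R^n$ retracts onto each sublevel set $N_t=\{f\le t\}$ with $t>0$. Being homeomorphic to a polyhedron, $S$ is a retract of a neighborhood, and hence of $N_t$ for small $t$. Thus $S$ is a retract of $\mathbb R^n$, and so it is contractible.

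Conversely, let $X$ be contractible. We may assume that it is not a point. Take $f$ as in the proof of (i). For small $t>t'>0$, there are no stationary points in $N_t\setminus S$. Therefore the inclusions
$$N_{t'}\subset N_t,\qquad N_{t'}\setminus S\subset N_t\setminus S,\qquad\partial N_t\subset N_t\setminus S$$
are homotopy equivalences.

Fix $t$. Choose a regular neighborhood $\mathcal R$ of $K$ and then $t'$ such that $N_{t'}\subset\Phi(\mathcal R)\subset N_t$. The set $\mathcal R$ is contractible. The set $\mathcal R\setminus K$ is simply connected by general position, since $K$ has codimension at least $3$. It follows that $N_t$ is contractible and $\partial N_t$ is simply connected.

Let $B$ be a large closed ball centered at the origin, and put $C=B\setminus\operatorname{int}N_t$. Van Kampen's theorem shows that $C$ is simply connected. Excision gives $H_*(C,\partial N_t)=H_*(B,N_t)=0$. By Lemma 2.3, $C$ is a product.

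Match this product structure with the collars defined by $f$ and by $\|x\|^2$. This extends $f|_{N_t}$ to $\mathbb R^n$, smoothly off $A$ and without new zeros or stationary points, so that it equals $\|x\|^2$ plus a constant for large $x$. The quotient $\|\nabla f\|/d_S$ is now bounded away from zero on $\mathbb R^n\setminus S$. Multiplying $f$ by a constant completes the proof. $\Box$

**Remark 4.1.** For $C^2$ functions, Lemma 2.1 allows only finite disjoint unions of closed manifolds in (i). A contractible closed manifold is a point, so only a point is possible in (ii). Twice differentiable functions allow, for example, an arc, a disc or any finite tree in (ii).

The next proposition shows that the functions of Theorem 4.1 are necessarily non-prox-regular at the points of $A$.

**Proposition 4.1.** *Let $f$ be twice differentiable and satisfy the error bound at a point $p\in S\setminus\operatorname{int}S$ with $\nabla^2f(p)=0$. Then $f(x)=O(\|x-p\|^j)$ for every $j$. Moreover, $f$ satisfies no Łojasiewicz inequality with exponent $\theta\in(0,1)$ at $p$, and $f$ is not prox-regular at $p$.*

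**Proof.** After scaling, assume that $\kappa=1$. Let $x_r$ maximize $f$ on $\mathbb B_r(p)$, and put $v(r)=f(x_r)>0$. Given $\varepsilon>0$, we have $\|\nabla f\|\le\varepsilon r$ on $\mathbb B_{4r}(p)$ for all small $r$. Hence
$$f\le\varepsilon r\,d_S\le\varepsilon r\|\nabla f\|\quad\text{on }\mathbb B_{2r}(p).$$
So the maximum of $\log f(x)-\|x-x_r\|/(2\varepsilon r)$ over $\mathbb B_r(x_r)$ cannot be attained in the interior. This gives $v(2r)\ge\exp(1/(2\varepsilon))\,v(r)$ for all small $r$. Since $\varepsilon$ is arbitrary, $v(r)=O(r^j)$ for every $j$.

Suppose that $\|\nabla f\|\ge cf^\theta$ near $p$, and put $c'=c(1-\theta)/2$. The same argument, applied to $f(x)^{1-\theta}-c'\|x-x_r\|$, gives $v(2r)^{1-\theta}\ge c'r$. This contradicts the first assertion.

Finally, apply the prox-regularity inequality with $x'$ a point of $S$ nearest to $x$. It would give $f\le(1+r/2)\|\nabla f\|^2$ near $p$, which is the Łojasiewicz inequality with exponent $1/2$. $\Box$

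A Baire category argument sets a limit on examples of this kind.

**Proposition 4.2.** *Let $f$ be twice differentiable and satisfy the error bound at every point of $S$. There is a dense relatively open subset of $S$ near whose points $S$ is a Lipschitz manifold and the Łojasiewicz inequality holds with exponent $1/2$.*

**Proof.** For a subspace $Q$ and $j\in\mathbb N$, let $S_{Q,j}$ be the set of $p\in S$ such that, whenever $\|z\|<1/j$:

- $f(p+z)\le j\|z\|^2$;
- $d_Q(z)\le\|z\|/4$ if $p+z\in S$;
- $d_S(p+z)\le\|z\|/4$ if $z\in Q$.

These sets are closed. By Taylor's formula and (2.2), $p\in S_{Q,j}$ when $Q$ is close to $\ker\nabla^2f(p)$ and $j$ is large. Thus countably many of them cover $S$, and the union of their relative interiors is dense.

Let $S\cap\mathbb B_r(p_0)\subset S_{Q,j}$, where $p_0\in S$ and $2r<1/j$. The first condition gives $f\le jd_S^2\le j\kappa^2\|\nabla f\|^2$ near $p_0$.

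By the second condition, the orthogonal projection $\pi$ onto $Q$ satisfies $\|\pi x-\pi x'\|\ge\frac34\|x-x'\|$ on $S\cap\mathbb B_r(p_0)$. Let $a\in Q$ lie within $r/4$ of $\pi p_0$. Choose $p\in S\cap\mathbb B_r(p_0)$ to minimize the norm of $z=a-\pi p$. Then $\|z\|\le r/4$ and $\|p-p_0\|\le2r/3$. The third condition gives a point of $S\cap\mathbb B_r(p_0)$ whose projection is within $\|z\|/4$ of $a$. Hence $z=0$, and $S$ is a Lipschitz graph over $Q$ near $p_0$. $\Box$

**Remark 4.2.** For the function of Theorem 4.1, Lemma 2.1 and Proposition 4.1 show that the exponent $1/2$ fails exactly on $A$. Proposition 4.2 shows that the requirement that $A$ be nowhere dense cannot be removed. It also shows that Corollary 4.1 does not extend to all compact sets.

The remaining implication of [4], from growth to subregularity, also fails at non-isolated minimizers.

**Example 4.1** (Quadratic growth without the error bound). Let $f(x)=x^4\sin^2(\pi/x)$ and $f(0)=0$. Since $f'(x)=O(x^2)$, this function is twice differentiable. Its solution set is $S=\{0\}\cup\{\pm1/j\mid j\ge1\}$. For $0<|x|\le1$ we have
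$$|\sin(\pi/x)|\ge2d_{\mathbb Z}(1/x)\ge d_S(x)/x^2,$$
so $f\ge d_S^2$ there. By Rolle's theorem, stationary points outside $S$ accumulate at $0$. Thus (2.1) fails at $0$.

## 5 Conclusion

At isolated minimizers, [4] shows that twice differentiability can replace $C^2$ smoothness. At non-isolated minimizers it cannot. The gradient error bound is then compatible with every compact polyhedral topology, and a global bound with exactly the contractible ones. It gives no Łojasiewicz exponent less than one, and it does not guarantee linear convergence of the gradient method.

We have not characterized all compact sets that occur as solution sets. Proposition 4.2 gives a necessary condition, and Corollary 4.1 a sufficient one. The least ambient dimension needed for a given polyhedron also remains open.
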